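# The Cost of Level Set Teleportation: Tight Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Level set teleportation moves an iterate to the point of largest gradient norm in its sub-level set. Known convergence rates treat this step as an oracle, and Mishkin, Bietti and Gower (2025) leave its cost open. We determine this cost for smooth, strongly convex functions on $\mathbb R^d$ with condition number $\kappa$. Up to a factor $\tilde O(d^{3/2})$, coming within a factor $\alpha$ of the largest gradient norm takes

$$\left(\frac{\sqrt\kappa-1/\sqrt\kappa}{\alpha-1/\alpha}\right)^{d-1}$$

queries. The lower bound holds for randomized methods with derivatives of every order. Thus, in high dimension, no sub-exponential method has an asymptotically better guarantee than not moving. Both bounds come from a sharp nonlinear form of Wielandt's inequality. For logistic regression with $n$ examples, we show that $2n$ convex programs give the factor $n+1$, while $n^{1-\epsilon}$ is NP-hard. Finally, we show that no fixed number of queries finds an approximate KKT point away from the minimizer, even in the plane.

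## 1 INTRODUCTION

Let $f$ be $L$-smooth and $\mu$-strongly convex, with minimizer $w^*$ and $\kappa=L/\mu$. Given $w_0\ne w^*$, sub-level set teleportation solves

$$G=\max_{w\in\mathcal S}\|\nabla f(w)\|,\qquad \mathcal S=\{w:f(w)\le f(w_0)\}.\tag{1}$$

The possible gain is limited by the standard inequalities

$$2\mu\,(f(w)-f(w^*))\le\|\nabla f(w)\|^2\le 2L\,(f(w)-f(w^*)),\tag{2}$$

which give $G\le\sqrt\kappa\,\|\nabla f(w_0)\|$. For a quadratic, whatever gain is available can be collected by computing a top eigenvector of the Hessian.

Zhao et al. (2022, 2024) showed that a gradient step from a solution of (1) is a scaled Newton step. Mishkin et al. (2025) used this to prove linear convergence of gradient descent (GD) with teleportation under Hessian stability. They also gave a solver for (1) that converges asymptotically to a KKT point, and asked for complexity bounds that account for approximate teleportation. To our knowledge, neither a lower bound nor a non-trivial global approximation guarantee for (1) was known beyond quadratics.

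This paper shows how far such guarantees can go. GD minimizes $f$ with $O(\kappa\log(1/\epsilon))$ gradients in any dimension. A single teleportation, even a crude one, can cost exponentially more. Our contributions are as follows.

- We find the query complexity of approximating (1) for every dimension, condition number and accuracy, including the exact base of the exponential.
- We show that the best polynomial-time factor for regularized logistic regression is $n^{1-o(1)}$, unless P = NP.
- We show that smoothness, strong convexity and Hessian stability imply no bound on the cost of finding approximate KKT points on a level set.

### 1.1 Additional Related Work

**Oracle Lower Bounds**: Hiding a perturbation in a random spherical cap is a classical technique; see Nemirovski and Yudin (1983) for the oracle model and Brieden et al. (2001) for radii of convex bodies. Our contribution is to find the narrowest cap that can hide a given gradient, and to prove that no other instance is much harder.

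**Sharp Inequalities**: We use the interpolation inequality of Taylor et al. (2017), and our hard functions follow their reduction to nonsmooth convex interpolation. De Klerk et al. (2017) used the same inequality to extend Kantorovich's rate for exact line-search beyond quadratics. Bello-Cruz (2026) bounds the angle between gradients at the ends of a level set chord taken along the gradient. For Wielandt's matrix inequality, see Lin and Sinnamon (2012).

**Lipschitz Constants**: The value $G$ is the Lipschitz constant of $f$ on $\mathcal S$. Jordan and Dimakis (2020) proved inapproximability of Lipschitz constants for non-convex ReLU networks by a reduction from independent set, which is also our starting problem. For convex one-hidden-layer ReLU networks, the global constant is hard to compute exactly (Das et al., 2026; Dewasurendra and Jayawardhana, 2026), but semidefinite relaxation approximates it within a constant factor (Nesterov, 1998).

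**Stationary Points**: Small gradients of Lipschitz functions cannot be found with boundedly many queries (Zhang et al., 2020; Kornowski and Shamir, 2022). Section 4 reproduces this obstruction inside a smooth, well-conditioned convex function.

## 2 QUERY COMPLEXITY OF TELEPORTATION

Let $\mathcal F$ be the class of $L$-smooth, $\mu$-strongly convex functions on $\mathbb R^d$, where $d\ge2$ and $\kappa>1$. Multiplying $f$ by a positive constant does not change the problem. In this section we therefore take $\mu L=1$ and write

$$\nu=L-\mu=\sqrt\kappa-1/\sqrt\kappa.$$

**Definition 2.1.** A point $w\in\mathcal S$ is an *$\alpha$-teleportation* of $w_0$ if $\|\nabla f(w)\|\ge G/\alpha$.

By (2), $w_0$ is a $\sqrt\kappa$-teleportation of itself. For $1<\alpha<\sqrt\kappa$, define $\Lambda>1$ and $\theta_\alpha\in(0,\pi/2)$ by

$$\Lambda=\frac1{\sin\theta_\alpha}=\frac{\sqrt\kappa-1/\sqrt\kappa}{\alpha-1/\alpha}.$$

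A *local query* at any $x\in\mathbb R^d$ returns the germ of $f$ at $x$, including every derivative that exists. Methods know $d,\mu,L,\alpha,w_0$ and may be adaptive and randomized. Let $Q(d,\kappa,\alpha)$ be the least number of queries with which some method returns an $\alpha$-teleportation with probability at least $1/2$ on every instance.

**Theorem 2.2.** *There is an absolute constant $C$ such that, for all $d\ge2$ and $1<\alpha<\sqrt\kappa$,*

$$\Lambda^{d-1}-2\;\le\;Q(d,\kappa,\alpha)\;\le\;C\,d^{3/2}\log\!\Big(\frac{d\kappa}{\alpha-1}\Big)\,\Lambda^{d-1}.$$

*The upper bound uses only values and gradients. The lower bound holds for $C^\infty$ functions.*

For example, if $\kappa=100$, then finding half the largest gradient norm takes about $6.6^{d-1}$ queries. For fixed $\kappa$ and a budget of $\exp(\rho d+o(d))$ queries, the best factor converges as $d\to\infty$ to the solution of

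$$\alpha-1/\alpha=\exp(-\rho)\,(\sqrt\kappa-1/\sqrt\kappa).$$

At $\rho=0$ this is the trivial factor $\sqrt\kappa$. Hessian stability does not remove the obstruction, since every $C^2$ function in $\mathcal F$ satisfies the definition of Mishkin et al. with constants $(\tilde L,\tilde\mu)=(\kappa,1/\kappa)$.

### 2.1 The Upper Bound

The key fact is that, on a level set, the direction of the gradient controls its length.

**Theorem 2.3.** *Let $f\in\mathcal F$ and $f(x)=f(x')>f(w^*)$. Suppose the gradients at $x$ and $x'$ make an angle $\theta\le\pi/2$, and $\beta=\|\nabla f(x')\|/\|\nabla f(x)\|\ge1$. Then*

$$\beta-1/\beta\le(\sqrt\kappa-1/\sqrt\kappa)\sin\theta.\tag{3}$$

For quadratics, (3) is Wielandt's inequality applied to the sum and difference of the two gradients. Theorem 2.3 extends it to all of $\mathcal F$ with no loss.

For a direction $v$, define the *support point* $x(v)=\arg\max_{x\in\mathcal S}\langle v,x\rangle$. It lies on the level set, and its gradient is a positive multiple of $v$. Finding it is a convex problem.

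**Lemma 2.4.** *For $\epsilon\in(0,1)$, a point $x\in\mathcal S$ with $\|\nabla f(x)\|\ge(1-\epsilon)\|\nabla f(x(v))\|$ can be found with $O(d\log(2\kappa/\epsilon))$ value and gradient queries.*

By (3), $x(v)$ is an $\alpha$-teleportation whenever $v$ is within angle $\theta_\alpha$ of the optimal gradient. Our method therefore samples random directions and returns the support point with the largest gradient.

### 2.2 The Lower Bound

To match this method, we hide an equality case of (3) inside a radial function. The perturbation must be invisible outside a cone of angle $\theta_\beta$ at every level, since methods may query far from the level set.

**Proposition 2.5.** *Let $1<\beta<\sqrt\kappa$. There are a radial $f_0\in\mathcal F$, functions $f_u\in\mathcal F$ indexed by unit vectors $u$, and radii $r_0,r_1,r_2>0$ depending only on $\beta,\kappa$, such that for all unit vectors $u,e$:*

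1. *$f_u(x)=f_0(x)$ if $\|x\|\le r_0$ or $\angle(x,u)\ge\theta_\beta$;*
2. *$\nabla f_0(r_1e)=e$ and $\nabla f_u(r_2u)=\beta u$;*
3. *$f_u(r_2u)=f_0(r_1e)$.*

Taking $e$ at angle $\theta_\beta$ from $u$ shows that (3) is sharp. A method that misses the cone cannot increase the gradient norm at all.

### 2.3 Infeasible Teleportation

Mishkin et al. allow approximate teleportation to violate the constraint. Suppose we accept any $w$ with $\|\nabla f(w)\|\ge G/\alpha$ and

$$f(w)-f(w^*)\le(1+r)\,(f(w_0)-f(w^*)),\qquad r\ge0.$$

By (2), any point on the higher level set is acceptable once $(1+r)\alpha^2\ge\kappa$. Below this threshold, the cost remains exponential.

**Proposition 2.6.** *If $\alpha>1$ and $(1+r)\alpha^2<\kappa$, the relaxed problem requires at least*

$$\exp\!\left(\frac{d-1}{2}\cdot\frac{\kappa-(1+r)\alpha^2}{(1+r)(\kappa-1)}\right)-2$$

*local queries for success probability $1/2$.*

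## 3 TELEPORTATION FOR LOGISTIC REGRESSION

Query bounds do not cover methods that read the data. We now consider explicit objectives

$$f(w)=\sum_{i=1}^n\ell_i(\langle a_i,w\rangle)+\frac\lambda2\|w\|^2,\tag{4}$$

with convex differentiable $\ell_i$, non-zero $a_i$ and $\lambda>0$. Logistic regression is the case $\ell_i(t)=\log(1+\exp t)$, with the labels absorbed into the $a_i$. Here the data supply good directions for support points.

**Proposition 3.1.** *For (4), one of the $2n$ points $x(\pm a_i)$ is an $(n+1)$-teleportation of $w_0$.*

This factor does not depend on $d$ or $\kappa$. For the logistic loss, solving these convex programs approximately by the ellipsoid method gives the factor $n+2$, in time polynomial in the input size and $\log(2+1/\|\nabla f(w_0)\|)$. The exponent of $n$ cannot be improved.

**Theorem 3.2.** *Fix $\epsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm computes an $n^{1-\epsilon}$-teleportation for regularized logistic regression. This holds even if $d\le n^\epsilon$, the features and $1/\lambda$ are integers of magnitude $\mathrm{poly}(n)$, and the output need only satisfy $f(w)\le f(w_0)+n/22$.*

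These instances have polynomial condition number, so GD minimizes them in polynomially many steps. The allowed constraint violation is a constant in the average loss.

## 4 APPROXIMATE KKT POINTS

The connection to Newton's method needs only the KKT condition that $\nabla f(w)$ be an eigenvector of $\nabla^2f(w)$. Accordingly, the solver of Mishkin et al. stops at a nearly feasible point with a small residual

$$\mathrm{res}(w)=\min_{t\in\mathbb R}\|\nabla^2f(w)\nabla f(w)-t\,\nabla f(w)\|.$$

Approximate minimizers pass this test trivially. They may be the only such points that a method can find.

**Theorem 4.1.** *Fix $\rho>0$, an integer $N$, and a randomized method making at most $N$ local queries. There is a $C^\infty$ function on $\mathbb R^2$, with $\mu=1/2$, $L=3/2$ and $w^*=0$, on which the output satisfies*

$$\|w\|\le\rho\qquad\text{or}\qquad\mathrm{res}(w)\ge\|\nabla f(w)\|/25$$

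*with probability at least $0.99$.*

Hence the time to reach an approximate KKT point near the given level cannot be bounded in terms of the tolerance, dimension, initial gap, and the smoothness, convexity and stability constants. Any such bound needs a further quantity, such as a modulus of continuity for the Hessian.

## 5 CONCLUSION

Approximate teleportation costs about as many queries as it takes to hit a hidden spherical cap of angle $\theta_\alpha$. For logistic regression, the best efficient factor is nearly linear in the number of examples. These are worst-case results, and they are consistent with both the oracle rates and the empirical gains reported for teleportation. The optimal cost of finding KKT points when the Hessian is Lipschitz remains open.

## A QUERY COMPLEXITY OF TELEPORTATION: PROOFS

Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$. A spherical cap of angle $\theta\le\pi/2$ has normalized measure

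$$\mathrm{cap}(\theta)=\frac{(d-1)\omega_{d-1}}{d\,\omega_d}\int_0^{\sin\theta}\frac{t^{d-2}}{\sqrt{1-t^2}}\,dt.$$

We use the bounds

$$\frac{\sin^{d-1}\theta}{\sqrt{2\pi d}}\le\mathrm{cap}(\theta)\le\frac{\sin^{d-1}\theta}{2}.\tag{5}$$

For the first, drop the square root and use $\omega_{d-1}/\omega_d\ge\sqrt{d/(2\pi)}$. For the second, substitute $t=t'\sin\theta$ and compare with $\mathrm{cap}(\pi/2)=1/2$.

### A.1 The Upper Bound: Proofs

**Proof of Theorem 2.3.** Write $g=\nabla f(x)$, $g'=\nabla f(x')$, $\Delta=g'-g$ and $h=x'-x$. Since $\mu L=1$, the inequality of Taylor et al. (2017, Theorem 4), valid for any two points, reads

$$f(x')-f(x)-\langle g,h\rangle\ge\frac{\|\Delta\|^2+\|h\|^2-2\mu\langle\Delta,h\rangle}{2\nu}.$$

Applying it in both orders with $f(x)=f(x')$ gives

$$\|\Delta\|^2+\|h\|^2\le2\langle\mu g'-Lg,h\rangle,\qquad\|\Delta\|^2+\|h\|^2\le2\langle Lg'-\mu g,h\rangle.$$

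Take a convex combination and use $2\langle y,h\rangle-\|h\|^2\le\|y\|^2$. This yields

$$\|\Delta\|\le\|Ag'-Bg\|\quad\text{whenever }A,B\in[\mu,L]\text{ and }A+B=L+\mu.\tag{6}$$

Set $c=\cos\theta\ge0$ and $D=1+\beta^2+2\beta c$, and choose

$$A=(L+\mu)\frac{1+\beta c}{D},\qquad B=(L+\mu)\frac{\beta(\beta+c)}{D}.\tag{7}$$

Then $A+B=L+\mu$ and $\beta\le B/A\le\beta^2$. Since $\beta^2\le\kappa$ by (2), both $A$ and $B$ lie in $[\mu,L]$. Expanding gives

$$\langle Ag'-Bg,\,g+g'\rangle=0,\tag{8}$$

as well as

$$D\|Ag'-Bg\|^2=(L+\mu)^2\beta^2\sin^2\theta\,\|g\|^2,$$

$$D\|\Delta\|^2=\big[(\beta^2-1)^2+4\beta^2\sin^2\theta\big]\|g\|^2.$$

Because $(L+\mu)^2-4=\nu^2$, we obtain

$$D\big(\|Ag'-Bg\|^2-\|\Delta\|^2\big)=\big[\nu^2\beta^2\sin^2\theta-(\beta^2-1)^2\big]\|g\|^2.\tag{9}$$

The left side is non-negative by (6), which proves (3). ∎

**Proof of Lemma 2.4.** We use the center of gravity method. Take $\|v\|=1$ and write $\nabla f(x(v))=\gamma v$. If $y$ is on the level set and has gradient $g$, then smoothness and strong convexity give the ball inclusions

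$$\mathbb B(y-g/L,\|g\|/L)\subseteq\mathcal S\subseteq\mathbb B(y-g/\mu,\|g\|/\mu).$$

In particular, $\operatorname{diam}\mathcal S\le2\gamma/\mu$.

Start from the outer ball for $y=w_0$, whose volume is at most $\kappa^d\operatorname{vol}\mathcal S$. Repeatedly query the centroid $z$ of the current body.

- If $z\notin\mathcal S$, keep the half-space $\langle\nabla f(z),\cdot-z\rangle\le0$, which contains $\mathcal S$.
- If $z\in\mathcal S$, keep the half-space $\langle v,\cdot-z\rangle\ge0$.

Each cut retains at most a fraction $1-1/\mathrm e$ of the volume (Grünbaum, 1960).

Let $\tau=\epsilon^2/(4\kappa)$. After $O(d\log(\kappa/\tau))$ cuts, the body has smaller volume than $(1-\tau)x(v)+\tau\mathcal S\subseteq\mathcal S$. Some point of this set has been removed, necessarily by a feasible centroid. The feasible centroid $x$ with the largest $\langle v,x\rangle$ therefore satisfies $\langle v,x(v)-x\rangle\le2\tau\gamma/\mu$. By convexity and smoothness,

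$$\|\nabla f(x)-\gamma v\|^2\le2L\big[f(x)-f(x(v))+\gamma\langle v,x(v)-x\rangle\big]\le4\kappa\tau\gamma^2=\epsilon^2\gamma^2.\qquad∎$$

**Proof of the upper bound in Theorem 2.2.** If $g=\nabla f(w)$ and $t\ge0$, monotonicity gives $\langle\nabla f(w+tg),g\rangle\ge\|g\|^2$. Moving along $g$ thus cannot reduce the gradient norm below $\|g\|$. So, as observed by Mishkin et al., (1) has a solution $w^+$ on the level set.

Define $\beta\in(1,\alpha)$ by $\beta-1/\beta=(1-1/d)(\alpha-1/\alpha)$, and let $\epsilon=1-\beta/\alpha$. The map $t\mapsto t-1/t$ is $2$-Lipschitz on $[1,\infty)$, so $\epsilon\ge(\alpha-1)/(2d\sqrt\kappa)$.

Sample $\lceil1/\mathrm{cap}(\theta_\beta)\rceil$ independent uniform directions. By (5), this number is $O(\sqrt d\,\Lambda^{d-1})$. Apply Lemma 2.4 to each direction and return the point with the largest gradient.

With probability at least $1-1/\mathrm e$, some sampled $v$ is within angle $\theta_\beta$ of $\nabla f(w^+)$. Theorem 2.3 then gives $\|\nabla f(x(v))\|\ge G/\beta$. The output has gradient norm at least $(1-\epsilon)G/\beta=G/\alpha$. ∎

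### A.2 The Lower Bound: Proofs

**Proof of Proposition 2.5.** Let $\theta=\theta_\beta$ and $c=\cos\theta$, and take $A,B$ from (7). Since $1<\beta\le B/A\le\beta^2<\kappa$, we have $\mu<A<B<L$. Define

$$a=\frac{L(B-\mu)}\nu,\quad b=\mu(A-\mu),\quad s=\frac{\beta L(A-\mu)}\nu,\quad p=\beta\mu(B-\mu).$$

These numbers are positive, with $b<p$ and $s/a\le\beta A/B\le1$. From $A+B=L+\mu$ and $\mu L=1$,

$$a+b/\nu=B,\quad\mu B+b=1,\quad s+p/\nu=\beta A,\quad\mu\beta A+p=\beta.\tag{10}$$

*An orthogonality relation.* Take a unit vector $e$ at angle $\theta$ from $u$. Put $g=e$, $g'=\beta u$, $\Delta=g'-g$ and $h=Ag'-Bg$. Equations (8) and (9) are algebraic identities, so they apply to these vectors.

By (9) and the definition of $\theta_\beta$, $\|h\|=\|\Delta\|$. By (8), $\langle g',h\rangle=-\langle g,h\rangle$, and hence $2\|h\|^2=(L+\mu)\langle\Delta,h\rangle$. Equation (10) gives $pu-be=\Delta-\mu h$ and $su-ae=(Lh-\Delta)/\nu$. Therefore

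$$\langle pu-be,\,su-ae\rangle=\frac{(L+\mu)\langle\Delta,h\rangle-\|\Delta\|^2-\|h\|^2}{\nu}=0.\tag{11}$$

In scalar form, this says $bsc+p(ac-s)=ab$.

*The functions.* Let $\varphi(t)=b\max\{t,0\}$ for $t\le a$, and $\varphi(t)=+\infty$ for $t>a$. Let $E_u$ be the set of unit vectors $v$ with $\langle v,u\rangle\le c$. Define the closed proper convex functions

$$\phi_0(y)=\varphi(\|y\|),\qquad\phi_u(y)=\max\Big\{\sup_{v\in E_u}\varphi(\langle v,y\rangle),\;bsc+p(\langle u,y\rangle-s)\Big\}.$$

For $\bullet\in\{0,u\}$, set

$$f_\bullet(x)=\frac\mu2\|x\|^2+\min_y\Big\{\phi_\bullet(y)+\frac\nu2\|x-y\|^2\Big\}.$$

The minimum is a Moreau envelope, which is convex and $\nu$-smooth. Thus $f_\bullet\in\mathcal F$. If $z\in\partial\phi_\bullet(y)$ and $x=y+z/\nu$, then $y$ attains the minimum, so

$$f_\bullet(x)=\frac\mu2\|x\|^2+\phi_\bullet(y)+\frac{\|z\|^2}{2\nu},\qquad\nabla f_\bullet(x)=\mu x+z.\tag{12}$$

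*Claim 1.* Let $v\in E_u$ and $t\in[0,a]$. The affine term of $\phi_u(tv)$ is at most $bsc+p(tc-s)$. This is at most $bt$: the inequality holds at $t=0$ since $b<p$, and at $t=a$ by (11).

Hence $\phi_u$ and $\phi_0$ both equal $\varphi(\langle v,\cdot\rangle)$ on the segment $[0,av]$, and both dominate it everywhere. For $x$ on the ray through $v$, the function $y\mapsto\varphi(\langle v,y\rangle)+\frac\nu2\|x-y\|^2$ is minimized on that segment. So $f_u(x)=f_0(x)$.

Every direction is within angle $\theta$ of $E_u$. Consequently $\phi_\bullet(y)\ge bc\|y\|$, with equality at $y=0$. Every $z$ with $\|z\|\le bc$ is then a subgradient of both functions at $0$. By (12), $f_u=f_0$ on the ball of radius $r_0=bc/\nu$.

*Claim 2.* We have $be\in\partial\phi_0(ae)$ for every unit $e$. Since $sc\le a$, the supremum in $\phi_u(su)$ equals $bsc$. The affine term is therefore active at $su$, and $pu\in\partial\phi_u(su)$. Equations (10) and (12) give the claim with $r_1=B$ and $r_2=\beta A$.

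*Claim 3.* As $f_0$ is radial, we may again take $e$ at angle $\theta$ from $u$. Then $h=r_2u-r_1e$. By (11),

$$\phi_u(su)-\phi_0(ae)=\langle be,\,su-ae\rangle=\tfrac12\langle be+pu,\,su-ae\rangle.$$

Substituting into (12) and using (10) and (8),

$$f_u(r_2u)-f_0(r_1e)=\tfrac12\big\langle\mu(r_1e+r_2u)+be+pu,\;h\big\rangle=\tfrac12\langle g+g',h\rangle=0.\qquad∎$$

**Proof of the lower bound in Theorem 2.2.** Fix $\theta'\in(\theta_\alpha,\pi/2)$. Choose $\beta\in(\alpha,\sqrt\kappa)$ with $\theta_\beta<\theta'$, and apply Proposition 2.5. Choose $\eta>0$, and then $\epsilon>0$, so small that

$$\alpha(1+L\eta+L\epsilon)<\beta-L\epsilon,\qquad L\epsilon^2/2<\eta,\qquad\epsilon<r_0\sin(\theta'-\theta_\beta).$$

Let $w_0=(r_1+\eta)e_1$. Convolve each $f_\bullet$ with the same smooth radial probability density supported in $\mathbb B(0,\epsilon)$. The resulting functions $\tilde f_\bullet$ are $C^\infty$ and belong to $\mathcal F$, and $\tilde f_0$ is radial. Convolution raises values by an amount in $[0,L\epsilon^2/2]$ and changes gradients by at most $L\epsilon$. Since $f_0(w_0)\ge f_0(r_1e_1)+\eta$ and $\|\nabla f_0(w_0)\|\le1+L\eta$,

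$$\tilde f_u(r_2u)<\tilde f_0(w_0),\qquad\|\nabla\tilde f_u(r_2u)\|>\alpha\|\nabla\tilde f_0(w_0)\|.\tag{13}$$

By Claim 1 and the last condition on $\epsilon$, the germs of $\tilde f_u$ and $\tilde f_0$ agree outside

$$C_u=\{x\ne0:\angle(x,u)\le\theta'\}.$$

Run an $N$-query method on $\tilde f_0$, and draw $u$ uniformly and independently. With probability at least $1-(N+2)\,\mathrm{cap}(\theta')$, the point $w_0$, all queries and the output $w$ lie outside $C_u$. On this event, the run on $\tilde f_u$ with the same random bits is identical.

If $w$ is then feasible for $\tilde f_u$, we have $\tilde f_0(w)\le\tilde f_0(w_0)$. Since $\tilde f_0$ is radial and strongly convex,

$$\|\nabla\tilde f_u(w)\|=\|\nabla\tilde f_0(w)\|\le\|\nabla\tilde f_0(w_0)\|.$$

By (13), $w$ is not an $\alpha$-teleportation. Success with probability $1/2$ for every $u$ therefore requires $(N+2)\,\mathrm{cap}(\theta')\ge1/2$. Letting $\theta'\downarrow\theta_\alpha$ and applying (5) gives $N+2\ge\Lambda^{d-1}$. ∎

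### A.3 Infeasible Teleportation: Proofs

**Proof of Proposition 2.6.** Let $R=\sqrt{1+r}$, and choose $\tau\in(0,1)$ with $\kappa-(\kappa-1)\tau^2>R^2\alpha^2$. Put $K_0=\mathbb B(0,R)$, $K_u=K_0\cap\{x:\langle u,x\rangle\le\tau\}$, and

$$f_\bullet(x)=\frac\mu2\|x\|^2+\frac\nu2\operatorname{dist}(x,K_\bullet)^2\in\mathcal F.$$

The functions $f_u$ and $f_0$ agree near the origin. They also agree outside the cone about $u$ of angle $\theta=\arccos(\tau/R)$, because there the projection onto $K_0$ lies in $K_u$.

Take $w_0=e_1$. The relaxed feasible set of $f_0$ is $K_0$, on which $\|\nabla f_0\|\le\mu R$. Now let $t>\tau$ solve $\mu t^2+\nu(t-\tau)^2=\mu$. Then $f_u(tu)=f_0(w_0)$ and

$$\|\nabla f_u(tu)\|^2=(Lt-\nu\tau)^2=\mu^2\big(\kappa-(\kappa-1)\tau^2\big)>\alpha^2\mu^2R^2.$$

As in the preceding proof, a method fails unless $w_0$, a query or the output lies in the cone. Thus

$$N+2\ge\frac1{2\,\mathrm{cap}(\theta)}\ge\Big(1-\frac{\tau^2}{R^2}\Big)^{-(d-1)/2}\ge\exp\Big(\frac{(d-1)\tau^2}{2R^2}\Big).$$

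Let $\tau^2\uparrow(\kappa-R^2\alpha^2)/(\kappa-1)$. ∎

## B TELEPORTATION FOR LOGISTIC REGRESSION: PROOFS

**Proof of Proposition 3.1.** Let $\Gamma$ be the largest gradient norm among the $2n$ points. Put $h_i(w)=\ell_i'(\langle a_i,w\rangle)-\ell_i'(\langle a_i,w^*\rangle)$. Then

$$\nabla f(w)=\sum_ih_i(w)a_i+\lambda(w-w^*),\tag{14}$$

and $h_i(w)\langle a_i,w-w^*\rangle\ge0$ by convexity.

At $x=x(\pm a_i)$ we have $\nabla f(x)=ta_i$ for a scalar $t$. Pairing (14) with $x-w^*$ gives

$$t\langle a_i,x-w^*\rangle\ge h_i(x)\langle a_i,x-w^*\rangle\ge0.$$

The inner product is non-zero because $w^*$ is interior to $\mathcal S$. So $|h_i(x)|\,\|a_i\|\le|t|\,\|a_i\|\le\Gamma$. Since $h_i$ is monotone in $\langle a_i,w\rangle$, the bound $|h_i(w)|\,\|a_i\|\le\Gamma$ holds throughout $\mathcal S$.

Finally, strong convexity gives $\lambda\|w-w^*\|\le\sqrt{2\lambda(f(w_0)-f(w^*))}\le\Gamma$ on $\mathcal S$. Summing in (14) yields $G\le(n+1)\Gamma$. ∎

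**Proof of Theorem 3.2.** For every $\epsilon'>0$, it is NP-hard to approximate the independence number of an $m$-vertex graph within $m^{1-\epsilon'}$ (Zuckerman, 2007). Take a graph with vertex set $V$, $|V|=m\ge2$, and independence number $k$. Set

$$j=\lceil2/\epsilon\rceil,\qquad T=m^j,\qquad M=30mT,\qquad\lambda=1/(mM^2).$$

For $w=(x,z)\in\mathbb R^V\times\mathbb R$, define $s_v=x_v-\sum_{v'\sim v}x_{v'}-Mz$. With $\ell(t)=\log(1+\exp t)$, let

$$f(w)=\sum_{(v_1,\dots,v_j)\in V^j}\ell(s_{v_1}+\dots+s_{v_j})+\sum_{v\in V}\ell(-x_v)+20T\,\ell(-z)+\frac\lambda2\|w\|^2.$$

The third term represents $20T$ identical examples. This is logistic regression with $n=21T+m\le22T$ and $d=m+1\le n^\epsilon$. Take $w_0=(0,1)$. Since $0.313<\ell(-1)<0.314$, we have $6T\le f(w_0)\le7T$.

*An independent set gives a large gradient.* Let $I$ be independent with $|I|=k$. Set $z=2$, $x_v=2M$ for $v\in I$, and $x_v=0$ otherwise. Then $s_v=0$ on $I$ and $s_v<0$ elsewhere. As $\ell(-2)<0.13$,

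$$f(w)\le(T+m)\log2+2.6\,T+3\le6T.$$

So $w$ is feasible. Each tuple in $I^j$ contributes $jM/2$ to $-\partial_zf$. The other tuples contribute non-negative amounts, and $20T\ell'(-2)\ge2\lambda$. Therefore

$$G\ge jMk^j/2.\tag{15}$$

*A large gradient gives an independent set.* Suppose $f(w)\le f(w_0)+n/22\le8T$. Every term of $f$ is non-negative, and $\ell(t)\ge t$. Hence $x_v\ge-8T$, and the tuple $(v,\dots,v)$ gives $s_v\le8T/j$. Also $\ell(-z)\le0.4<\ell(-1/2)$, so $z>1/2$.

If $v\sim v'$, then $x_v$ and $x_{v'}$ cancel in $s_v+s_{v'}$, leaving

$$s_v+s_{v'}\le16mT-M=-14mT<-18T.$$

Thus $I(w)=\{v:s_v\ge-9T\}$ is independent.

A tuple outside $I(w)^j$ has margin at most $-T$, so its value of $\ell'$ is at most $\exp(-T)\le1/T$. The sum of $\ell'$ over all tuples is therefore at most $|I(w)|^j+1$. Each tuple has a feature vector of norm at most $2jM$. The remaining terms of $\nabla f$ have total norm at most $m+20T+4\sqrt{\lambda T}\le jM$. Writing $q=\max\{|I(w)|,1\}\le k$, we obtain

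$$\|\nabla f(w)\|\le5jMq^j.\tag{16}$$

Now suppose an algorithm returns such a $w$ with $\|\nabla f(w)\|\ge G/n^{1-\epsilon}$. We can compute $q$ from $w$ in polynomial time. By (15) and (16),

$$k/q\le(10\,n^{1-\epsilon})^{1/j}\le220^{1/j}m^{1-\epsilon}.$$

This is at most $m^{1-\epsilon/2}$ for large $m$, so P = NP. ∎

## C APPROXIMATE KKT POINTS: PROOFS

**Proof of Theorem 4.1.** We construct a random periodic function whose second derivative is small only on hidden intervals, and then wrap it along a spiral.

*Local modifications.* Fix smooth $\zeta_0,\zeta_1$, compactly supported in $(1/2,1)$, with $\int t^j\zeta_i(t)\,dt=\mathbf 1_{i=j}$ for $i,j\in\{0,1\}$. Suppose $\xi$ is supported in $[-\eta,\eta]$ and $|\xi|\le2$. Then

$$\xi-\zeta_0\int\xi(t)\,dt-\zeta_1\int t\,\xi(t)\,dt$$

has vanishing zeroth and first moments. It is therefore the second derivative of a $C^1$ function $P_\xi$ compactly supported in $(-1,1)$. Fix an absolute constant $\eta\le1/8$ so small that the two correction terms always total at most $1/2$ in absolute value.

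*The periodic function.* Let $h=\eta/(100(N+1))$, and draw $\sigma_1,\dots,\sigma_{N+1}$ independently and uniformly from $[-\eta,\eta]$. Define

$$t_0=0,\qquad t_{i+1}=t_i+h^i\sigma_{i+1},\qquad J_i=[t_i-h^i,t_i+h^i].$$

Then $J_{i+1}$ lies within distance $h^i/4$ of $t_i$.

All functions below are defined on $[-\pi/2,\pi/2]$ and extended by $W(t+\pi)=-W(t)$. Start with $W_0(t)=t(|t|-\pi)/2$, so that $W_0''=\operatorname{sign}(\sin t)$. Set

$$W_{i+1}(t)=W_i(t)+h^{2i}P_{\xi_i}\big((t-t_i)/h^i\big).$$

For $0\le i\le N$, use $\xi_i(t)=\operatorname{sign}(t-\sigma_{i+1})-\operatorname{sign}(t)$. By induction, $W_i''=\operatorname{sign}(t-t_i)$ on $J_i$ for $i\le N+1$. Away from $t_i+\pi\mathbb Z$, the function $W_i$ is smooth and $1/2\le|W_i''|\le3/2$.

In a final step, use $\xi_{N+1}=\psi-\operatorname{sign}$, where $\psi$ is smooth, $|\psi|\le1$, and $\psi=\operatorname{sign}$ outside $[-\eta,\eta]$. The result $W=W_{N+2}$ has these properties:

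- It is smooth and $|W''|\le3/2$. By antiperiodicity, $W$ and $W'$ are bounded by absolute constants.
- Outside $J_{N+1}+\pi\mathbb Z$, we have $|W''|\ge1/2$.
- For $i\le N+1$, it equals $W_i$ outside $J_i+\pi\mathbb Z$, and $W_i$ depends only on $\sigma_1,\dots,\sigma_i$.

*The objective.* Use polar coordinates $(r,\vartheta)$. Fix a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. For a positive integer $m$, let $\Phi=m(\vartheta+\log r)$, which is well defined modulo $2\pi$. Set

$$f(x)=\frac{r^2}2+\frac{r^2\chi(r/\rho)}{10m^2}\,W(\Phi).$$

With $y=e_r+e_\vartheta$, we have $\nabla\Phi=my/r$ and $\nabla^2\Phi=O(m/r^2)$. Hence, with absolute implied constants,

$$\nabla f=x+O(r/m),\qquad\nabla^2f=I+\frac{\chi(r/\rho)\,W''(\Phi)}{10}\,yy^\top+O(1/m).$$

Take $m$ to be a large absolute constant. Then all Hessian eigenvalues lie in $[1/2,3/2]$, and the minimizer is $0$. If $r\ge\rho$ and $\Phi\notin J_{N+1}+\pi\mathbb Z$, then

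$$\frac{\mathrm{res}(x)}{\|\nabla f(x)\|}=|\langle e_\vartheta,\nabla^2f(x)\,e_r\rangle|+O(1/m)\ge\frac1{20}-O(1/m)\ge\frac1{25}.$$

*The intervals stay hidden.* Fix the method's random bits, and count its output as query $N+1$. Call query $i$ a *hit* if it is non-zero and its phase $\Phi$ lies in $J_i+\pi\mathbb Z$.

The event that the first $i-1$ queries are not hits depends only on $\sigma_1,\dots,\sigma_{i-1}$. On this event, so does query $i$. Given these variables, $t_i$ is uniform on an interval of length $2\eta h^{i-1}$. Query $i$ is therefore a hit with conditional probability at most $h/\eta$.

A union bound shows that a hit occurs with probability at most $(N+1)h/\eta=0.01$. If there is no hit, the output satisfies the stated alternative. Averaging over the $\sigma_i$ gives a fixed $f$ for which this has probability at least $0.99$ over the method's randomness. ∎
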